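# Bagging Binary Predictors for Time Series: An Elementary Proof of Large Sample Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bagging can lower the cost of a sign forecast when the training sample is short. The main theorem of Lee and Yang (2006) says that the gain disappears in large samples: with $R$ weakly dependent observations, the expected asymmetric costs of the majority-voted and unbagged predictors differ by $O_p(R^{-1})$. Their argument uses asymptotic normality of regression quantiles, consistency of the block bootstrap, and a rate for the bootstrap approximation. We give a short proof that uses none of these. It rests on convexity, Chebyshev's and Markov's inequalities, and the standard covariance bound for mixing sequences. It shows that each predictor is within $O_p(R^{-1})$ of the optimal cost, for every block length, and it also covers finite and weighted votes.

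*Key Words:* Asymmetric cost function, Bagging, Binary prediction, Block bootstrap, Convexity, Majority voting.

*JEL Classification:* C22, C53.

## 1 Introduction

Bagging, due to Breiman (1996), refits a predictor on bootstrap samples and combines the results. Bühlmann and Yu (2002) explain the benefit of averaging by the smoothing of indicator functions. Lee and Yang (2006, 2008) study majority voting for time series, where each voter reports the sign of a fitted conditional quantile. Shihab, Akter and Sharma (2026) consider the different question of the worst-case risk of voting under Markov dependence.

This paper concerns Proposition 5 of Lee and Yang (2006), henceforth LY, which states that voting changes the expected cost by only $O_p(R^{-1})$. The only earlier proof that we know is theirs. It compares the sampling and bootstrap distributions of the fitted quantile through the limit theorems of Fitzenberger (1997) and Komunjer (2005). It obtains the rate from an $O_p(R^{-1})$ normal approximation to the bootstrap distribution, which does not hold in general (Remark 3).

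The two distributions need not be compared. If the conditional quantile is zero, the two possible forecasts have the same expected cost. If it is not zero, every coefficient vector in a *fixed* ball around the true one gives the optimal forecast. So it is enough to show that an estimator leaves a fixed ball with probability $O(R^{-1})$, and this is the rate that Chebyshev's inequality gives. We handle the bootstrap by conditioning on the resampled indices instead of on the data. One variance calculation then serves for the original sample and for every block length.

The individual devices have earlier sources. The excess cost identity is standard in classification (Devroye, Györfi and Lugosi 1996, Chapter 2). The covering argument goes back to Wald (1949). Convexity is used to localize minimizers by Niemiro (1992) and Hjort and Pollard (1993), and Niemiro (1992) and Ferger (2023) obtain tail bounds for such minimizers with independent data. Bose and Chatterjee (2003) treat resampled convex criteria as randomly weighted sums. Biau, Devroye and Lugosi (2008) pass from one randomized classifier to a vote by Markov's inequality. Our contribution is to combine these ideas with a bound on block bootstrap multiplicities to prove the LY theorem. No result of these papers is assumed.

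Section 2 sets up the cost function and the unbagged predictor. Section 3 forms the bagging predictor and proves the theorem. Section 4 gives concluding comments, and the Appendix treats nonstationary data.

## 2 Binary Prediction

### 2.1 Cost function

Fix $\alpha\in(0,1)$. The target is $G_{t+1}=\mathbf 1(Y_{t+1}>0)$, and $\pi=\Pr(G_{t+1}=1\mid\mathbf X_t)$. Wrongly predicting $0$ costs $\alpha$, and wrongly predicting $1$ costs $1-\alpha$. Given $\mathbf X_t$, the forecasts $0$ and $1$ therefore have expected costs $\alpha\pi$ and $(1-\alpha)(1-\pi)$.

As in LY, equations (22)–(23), a trained predictor $G\in\{0,1\}$ is evaluated by holding the value of $\mathbf X_t$ fixed and averaging over the training set. Its expected cost is

$$
\mathcal C(G)=\alpha\pi+(1-\alpha-\pi)\,\mathbb E G. \tag{1}
$$

Throughout, $\mathbb E$ and $\Pr$ include any resampling randomness.

### 2.2 Training the predictor

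Number the observations in the training window $s=1,\dots,R$. Write $x_s\in\mathbb R^k$ for the regressors built from $\mathbf X_{s-1}$, which include an intercept, and $x$ for those built from the forecast input $\mathbf X_t$. The LY specification is $x_s=(1,Y_{s-1},Y_{s-1}^2)'$.

The check function $\rho_\alpha(z)=[\alpha-\mathbf 1(z<0)]z$ is convex and 1-Lipschitz. The unbagged predictor is

$$
\hat G=\mathbf 1(x'\hat\beta>0),\qquad \hat\beta\in\arg\min_\beta\sum_{s=1}^R\rho_\alpha(Y_s-x_s'\beta).
$$

Sample criteria may be minimized over the compact parameter set $\Theta$ or over $\mathbb R^k$, and any measurable choice of minimizer is allowed.

Following LY (Sections 3.2 and 5.3), $\beta^\dagger$ denotes the minimizer over $\Theta$ of the expected check loss *conditional on the input*. Put $G^\dagger=\mathbf 1(x'\beta^\dagger>0)$ and $u_s=Y_s-x_s'\beta^\dagger$.

## 3 Bootstrap Aggregating Binary Predictor

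### 3.1 How the vote is formed

Fix any nonrandom block length $\ell\in\{1,\dots,R\}$. The moving block bootstrap (Künsch 1989) draws $\lceil R/\ell\rceil$ blocks independently and uniformly from the $R-\ell+1$ blocks of $\ell$ consecutive indices. It joins them and keeps the first $R$ entries.

Let $N_s$ be the number of times that index $s$ appears. The vector $(N_s)$ is independent of the data, $\sum_sN_s=R$, and the bootstrap estimator is

$$
\hat\beta^*\in\arg\min_\beta\sum_{s=1}^RN_s\,\rho_\alpha(Y_s-x_s'\beta).
$$

The original sample is the special case $\ell=R$, in which every $N_s$ equals one.

From $J$ replications and nonnegative weights summing to one, the bagging predictor is

$$
\hat G^B=\mathbf 1\Big(\sum_{j=1}^Jw_j\,\mathbf 1(x'\hat\beta^{*(j)}>0)>\tfrac12\Big).
$$

Let $\kappa$ be a constant such that $w_j\le\kappa/J$. Equal weights have $\kappa=1$, however $J$ varies with $R$. For fixed $J$, arbitrary data-dependent weights, including the BMA weights of LY, have $\kappa=J$. We also allow the weighted average to be replaced by the exact bootstrap expectation, which is the case treated in LY's proof, and then set $\kappa=1$.

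### 3.2 Evaluating the predictors

We use only the following parts of LY's hypotheses.

**Assumption A** (LY Assumptions 1–2). $\beta^\dagger$ lies in the interior of $\Theta$.

**Assumption B** (LY Section 2.1 and Assumption 3). The data are strictly stationary, and the strong mixing coefficients $a_j$ of $(Y_s,x_s)$ satisfy $\sum_j a_j^{1-2/r}<\infty$ for some $r>2$. This summability follows from mixing of size $-r/(r-2)$.

**Assumption C** (LY Assumption 4). The conditional distribution function $F(\cdot\mid\mathbf X_{s-1})$ of $u_s$ has a continuous density that is positive at zero.

**Assumption D** (LY Assumption 5). $\mathbb E|x_s|^r<\infty$, and $\mathbb E x_sx_s'$ is positive definite.

Statements about an input $\mathbf X$ are understood to hold almost surely. Since $\rho_\alpha(u-z)-\rho_\alpha(u)=\int_0^z[\mathbf 1(u\le a)-\alpha]\,da$, we have

$$
\mathbb E[\rho_\alpha(u-z)-\rho_\alpha(u)\mid\mathbf X]=\int_0^z[F(a\mid\mathbf X)-\alpha]\,da. \tag{2}
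$$

By the definition of $\beta^\dagger$ and Assumption A, this function has a local minimum at $z=0$. Hence $F(0\mid\mathbf X)=\alpha$, which is the conditional quantile model of LY Assumption 1. Assumption C now gives

$$
\operatorname{sign}[F(a\mid\mathbf X)-\alpha]=\operatorname{sign}(a)\qquad\text{for all }a. \tag{3}
$$

Taking $a=-x'\beta^\dagger$ shows that $1-\alpha-\pi$ has the sign of $-x'\beta^\dagger$. So, by (1), every binary predictor $G$ satisfies

$$
\mathcal C(G)-\mathcal C(G^\dagger)=|1-\alpha-\pi|\,\Pr(G\ne G^\dagger), \tag{4}
$$

and the right side is zero when $x'\beta^\dagger=0$.

### 3.3 Large sample behavior of the vote

We quote one result.

**Covariance inequality** (Davydov 1968; Hall and Heyde 1980, Corollary A.2). If $U$ and $V$ are functions of observations $j\ge1$ periods apart and have finite $r$th moments, then $|\operatorname{Cov}(U,V)|\le8\,a_j^{1-2/r}\|U\|_r\|V\|_r$. ■

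Assumptions A–D are in force below. No constant depends on $R$ or $\ell$.

**Proposition 1.** *If $g_s=g(Y_s,x_s)$ has a finite $r$th moment and mean $\mu>0$, then $\Pr(\sum_sN_sg_s\le0)\le C_g/R$ for a finite constant $C_g$.*

**Proof:** First, $\mathbb EN_s\le2$. If $\ell\ge R/2$, at most two blocks are drawn. If $\ell<R/2$, each of the $R$ entries equals $s$ with probability at most $1/(R-\ell+1)\le2/R$.

Next, $N_s$ is a sum of independent indicators, one for each block. Hence $\mathbb EN_s^2\le\mathbb EN_s+(\mathbb EN_s)^2\le3\,\mathbb EN_s$, and $\sum_s\mathbb EN_s^2\le3R$.

By the covariance inequality, $\Gamma=\sup_s\sum_{s'}|\operatorname{Cov}(g_s,g_{s'})|$ is finite, where $s$ and $s'$ range over all dates. Since $(N_s)$ is independent of the data and $N_sN_{s'}\le(N_s^2+N_{s'}^2)/2$,

$$
\mathbb E\Big[\sum_sN_s(g_s-\mu)\Big]^2=\sum_{s,s'}\mathbb E(N_sN_{s'})\operatorname{Cov}(g_s,g_{s'})\le\Gamma\sum_s\mathbb EN_s^2\le3\Gamma R. \tag{5}
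$$

As $\sum_sN_s\mu=R\mu$, Chebyshev's inequality gives the claim with $C_g=3\Gamma/\mu^2$. ■

**Proposition 2.** *For each $\varepsilon>0$ there is a finite $C_\varepsilon$ such that $\Pr(|\hat\beta^*-\beta^\dagger|\ge\varepsilon)\le C_\varepsilon/R$. The same bound holds for $\hat\beta$.*

**Proof:** Let $h_s(v)=\rho_\alpha(u_s-x_s'v)-\rho_\alpha(u_s)$. This function is convex, vanishes at $v=0$, and has Lipschitz constant $|x_s|$.

Take $v$ on the sphere $|v|=\varepsilon$. By Assumption D, $x_s'v\ne0$ with positive probability, so (2) and (3) give $\mathbb Eh_s(v)>0$. Choose $\eta_v>0$ so small that

$$
g_s^v=h_s(v)-\eta_v|x_s|
$$

still has positive mean. It has a finite $r$th moment, and $g_s^v\le h_s(w)$ whenever $|w-v|<\eta_v$. Finitely many of these balls, with centers $v_1,\dots,v_m$, cover the sphere.

The convex function $H=\sum_sN_sh_s$ satisfies $H(0)=0$ and $H(\hat\beta^*-\beta^\dagger)\le0$. If $|\hat\beta^*-\beta^\dagger|\ge\varepsilon$, the segment between these two points meets the sphere at a point $w$ with $H(w)\le0$. For a ball containing $w$, with center $v_i$, we get $\sum_sN_sg_s^{v_i}\le H(w)\le0$. Apply Proposition 1 to these $m$ events and add the bounds. For $\hat\beta$, take $\ell=R$. ■

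**Proposition 3.** *There is a finite measurable function $C(\cdot)$ such that, for all $R$ and $\ell$, and for both $G=\hat G$ and $G=\hat G^B$,*

$$
0\le\mathcal C(G)-\mathcal C(G^\dagger)\le C(\mathbf X_t)/R.
$$

*In particular, $\mathcal C(\hat G)-\mathcal C(\hat G^B)=O_p(R^{-1})$, which is Proposition 5 of LY.*

**Proof:** If $x'\beta^\dagger=0$, both excess costs vanish by (4). Otherwise let $\varepsilon$ be the largest of $1,\frac12,\frac13,\dots$ with $\varepsilon|x|<|x'\beta^\dagger|$. Every $\beta$ within distance $\varepsilon$ of $\beta^\dagger$ then yields the forecast $G^\dagger$.

Let $W$ be the total weight of the voters with $|\hat\beta^{*(j)}-\beta^\dagger|\ge\varepsilon$. For the exact bootstrap, $W$ is the bootstrap probability of this event. Proposition 2 gives $\mathbb EW\le\kappa C_\varepsilon/R$. Outside the event

$$
A=\{|\hat\beta-\beta^\dagger|\ge\varepsilon\}\cup\{W\ge\tfrac12\}
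$$

we have $\hat G=\hat G^B=G^\dagger$. By Proposition 2 and Markov's inequality,

$$
\Pr(A)\le(1+2\kappa)C_\varepsilon/R. \tag{6}
$$

Now (4) gives both bounds. The $O_p$ statement follows because $C(\mathbf X_t)$ is finite and its law depends on neither $t$ nor $R$. ■

This completes the proof of the theorem. The remarks concern its interpretation.

**Remark 1.** In a rolling scheme, $\mathbf X_t$ and the training set are dependent, so one may prefer to read $\mathbb EG$ in (1) as $\mathbb E(G\mid\mathbf X_t)$. The $O_p$ conclusion is unchanged. Let $\Delta$ be either excess cost and fix $\varepsilon>0$. Then $\Delta=0$ when $x'\beta^\dagger=0$, and $\Delta\le\Pr(A\mid\mathbf X_t)$ when $|x'\beta^\dagger|>\varepsilon|x|$. By (6) and Markov's inequality,

$$
\Pr(R\Delta>M)\le\Pr(0<|x'\beta^\dagger|\le\varepsilon|x|)+(1+2\kappa)C_\varepsilon/M.
$$

Take $\varepsilon$ small and then $M$ large.

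**Remark 2.** LY call $\beta^\dagger$ pseudo-true. Suppose that their conditional definition is weakened to the moment condition $\mathbb E\{[F(0\mid\mathbf X_{s-1})-\alpha]x_s\}=0$ of their Assumption 6(i). Then (2) gives

$$
\mathbb Eh_s(v)=\mathbb E\int_0^{x_s'v}[F(a\mid\mathbf X_{s-1})-F(0\mid\mathbf X_{s-1})]\,da>0\qquad(v\neq0).
$$

So Proposition 2 and (6) still hold, and by (1), $\mathcal C(\hat G)-\mathcal C(\hat G^B)=O(R^{-1})$ whenever $x'\beta^\dagger\ne0$. In the LY quadratic specification this covers almost every input unless $\beta^\dagger=0$.

Under the weakened definition, the restriction $x'\beta^\dagger\neq0$ cannot be dropped. Take i.i.d. pairs in which $\mathbf X_{s-1}=\pm1$ with equal probability and $Y_s\mid\mathbf X_{s-1}\sim N(\mathbf X_{s-1},1)$. Fit only an intercept, with $\alpha=\frac12$, $R$ odd, $\ell=1$ and $J=50$ equal weights. Then $\beta^\dagger=0$, $\pi\ne\frac12$ and $\mathbb E\hat G=\frac12$. If $K$ observations are positive, the bootstrap probability of a positive median is $\Phi((2K-R)/\sqrt R)+o_p(1)$, where $\Phi$ is the standard normal distribution function. As in Bühlmann and Yu (2002), this is asymptotically uniform on $[0,1]$. The number of positive votes is therefore asymptotically uniform on $\{0,\dots,50\}$, and $\mathbb E\hat G^B\to25/51\neq\frac12$.

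**Remark 3.** Equation (25) of LY asserts that the standardized bootstrap distribution function is uniformly within $O_p(R^{-1})$ of $\Phi$. This already fails for the median of an odd number of i.i.d. normal observations. The bootstrap median is always a data point, and the gap between the sample median and the next order statistic is of exact order $R^{-1}$ in probability. The standardized bootstrap distribution function is thus constant on an interval next to zero whose length is of order $R^{-1/2}$. Its distance from $\Phi$ is at least of that order. Proposition 3 shows that the LY theorem is nevertheless true with its stated rate.

## 4 Conclusions

We have proved the large sample equivalence of bagged and unbagged binary predictors without a central limit theorem or bootstrap consistency. Where the conditional quantile is zero, the forecast does not affect the expected cost. Elsewhere, a second moment bound shows that both predictors are optimal with probability $1-O(R^{-1})$. The resampling scheme enters only through multiplicities that are independent of the data, sum to $R$, and satisfy $\sum_s\mathbb EN_s^2=O(R)$. The conclusion therefore holds even for the ordinary bootstrap ($\ell=1$), which need not estimate sampling distributions consistently for dependent data.

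## Appendix

LY assume strict stationarity in their Section 2.1, but their Assumptions 1–6 are worded so as to allow heterogeneous data. We show here that the $O(R^{-1})$ bound at each fixed input also holds in that setting, for block lengths $\ell=O(R^\gamma)$ with $\gamma<1$.

Take their bounds to be uniform in time. The conditional densities $f_s$ then have a common Lipschitz constant, and $\sup_s\mathbb E|x_s|^{2r+\delta}<\infty$. The smallest eigenvalue of $L_R=R^{-1}\sum_s\mathbb E[f_s(0\mid\mathbf X_{s-1})x_sx_s']$ is at least some $\lambda>0$ for large $R$. For $|v|=\varepsilon$, equation (2) gives a constant $c_1$ such that

$$
R^{-1}\sum_s\mathbb Eh_s(v)\ge\tfrac12v'L_Rv-c_1\varepsilon^3\ge\tfrac12\lambda\varepsilon^2-c_1\varepsilon^3.
$$

It suffices to prove Proposition 2 for small $\varepsilon$. For such $\varepsilon$ and small $\eta_v$, the means $\mu_s=\mathbb Eg_s^v$ are bounded and satisfy $\sum_s\mu_s\ge2\mu R$ for large $R$, with a fixed $\mu>0$. The event $\sum_sN_sg_s^v\le0$ implies

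$$
\sum_sN_s(g_s^v-\mu_s)\le-\mu R\qquad\text{or}\qquad\sum_sN_s\mu_s\le\mu R.
$$

The first event has probability $O(R^{-1})$ by (5), with each term centered at its own mean. For large $R$, the second is impossible for the original sample.

For a bootstrap sample, $S=\sum_sN_s\mu_s$ is a sum of $b=\lceil R/\ell\rceil$ independent terms, each bounded in absolute value by some $B=O(\ell)$. Each resampled entry is uniform on all but $\ell-1$ of the indices, so $\mathbb ES=\sum_s\mu_s+O(\ell)$. Hoeffding's (1963) inequality, $\Pr(S\le\mathbb ES-z)\le\exp(-z^2/(2bB^2))$ for $z>0$, now bounds the probability of the second event by $\exp(-c_2R/\ell)=O(R^{-1})$, for some $c_2>0$ and all large $R$.

This replaces Proposition 1. The covering argument of Proposition 2 and the voting argument of Proposition 3 apply without change. ■
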